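# The Yield of One Label: Exact Limits of Continuous Scalar Labels for Value-Weighted Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A screen that may give up only a fixed amount of value should block accounts in order of expected loss per unit of expected value. A training pipeline may first merge realized value and loss into one scalar label. Tavory et al. showed that no conditional mean of such a label always recovers the right order. We determine how much loss capture a fixed continuous label must give up, whatever training loss is used.

When value and loss both lie in $[1,K]$, the largest fraction of optimal capture that can be guaranteed is exactly $4K/(K+1)^2$. Regression on net harm attains it. When the ranges are $[1,K]$ and $[1,L]$ with $1<K<L$, five explicit inequalities give the exact answer. A four-class classifier approaches that answer, and conditional means fall strictly short. These constants also give the worst-case trade-off between capture and objections from one label-only criterion.

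## 1 Introduction

Passing an account with covariates $X$ produces a value $A$ and a loss $B$. A policy blocks it with probability $\pi(X)$. Under a blocked-value budget $\beta$, the screen solves

$$
\max_\pi E[\pi B]\quad\text{subject to}\quad E[\pi A]\le\beta. \tag{1}
$$

The objective is called loss capture. An optimal policy blocks in decreasing order of the yield $E[B\mid X]/E[A\mid X]$ [5].

Tavory, Sheena, Bar, and Zagdansky [12] learn this order with weighted binary cross-entropy (W-BCE). Each training row supplies two numbers, the label $B/(A+B)$ and the weight $A+B$. They also consider methods that reduce each row to one label $g(A,B)$ and optimize a pointwise, pairwise, or listwise loss. Their label-only limitation shows that $E[g\mid X]$ cannot recover the yield order for every distribution.

That result leaves two questions open. It does not say how much capture is lost. It also covers only conditional means, while other losses use more of the label distribution. For example, pairwise ranking with three grades has an optimal score that is itself a ratio of expectations [13]. We answer both questions for continuous labels on rectangular outcome regions.

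**Contributions.** All guarantees are worst-case over populations and budgets.

1. **Equal ranges.** On $[1,K]^2$, no learner that sees outcomes only through a fixed continuous label guarantees more than $4K/(K+1)^2$ of optimal capture. Ranking by $E[B-A\mid X]$ guarantees that fraction (Theorem 3). For conditional means, the limit also holds for discontinuous labels chosen in hindsight (Proposition 4).
2. **Unequal ranges and zero outcomes.** We find the exact limit for continuous labels on every box $[1,K]\times[1,L]$ with $K,L>1$ (Theorem 5). Conditional means reach it if and only if $K=L$ (Theorem 6). We also solve three regions that allow zero outcomes (Proposition 7).
3. **Objection removal.** For one deterministic label-only criterion, we give matching bounds on the capture cost of removing its objections (Theorem 8). The common contraction rule of [12] attains them.

**Paper outline.** Section 2 reduces capture guarantees to a property of the label. Sections 3 and 4 treat equal and unequal ranges. Section 5 turns to objections, and Section 6 discusses related work and limitations. The appendices prove Theorems 5 and 6.

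## 2 Label-Only Rules

Write an outcome as $z=(a,b)$, value first, and put $y(z)=b/a$. Fix a bounded region $D$ of nonnegative outcomes. All outcome laws below are supported on $D$ and have positive means. The yield of a law is $y(P)=E_P[B]/E_P[A]$.

A *population* has finitely many covariate values $x$, called types, with outcome laws $P_x$. Given a score and a budget $0<\beta\le E[A]$, the screen blocks in decreasing score order until it spends $\beta$. Types tied at the cut share one block probability. The screen is given this cut at no cost. Its *retention* is its capture divided by the optimum of (1).

**Rules and distortion.** A *label* is a bounded measurable function $g:D\to\mathbb R$. A *label-only rule* computes a score from the joint law of $(X,g(A,B))$, the budget, and private randomness. This covers every loss, model class, and sample size. A *mean rule* ranks by $E[g\mid X]$; this is the class treated in [12]. The *guarantee* of a rule is the infimum of its expected retention over populations and budgets.

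Define two distortions:

$$
\Delta(g)=\sup\Big\{\frac{y(P)}{y(P')}: g\text{ has the same law under }P\text{ and }P'\Big\},
$$

$$
\Delta_{\rm m}(g)=\sup\Big\{\frac{y(P)}{y(P')}:E_P[g]\le E_{P'}[g]\Big\}.
$$

Then $\Delta(g)\le\Delta_{\rm m}(g)$. Call a score *$\Delta$-accurate* if $y(P_x)\le\Delta\,y(P_{x'})$ whenever $x'$ scores at least as high as $x$. The mean rule is $\Delta_{\rm m}(g)$-accurate.

**Lemma 1 (Distortion determines capture).** *A $\Delta$-accurate score has retention at least $1/\Delta$ at every budget. The best guarantee of a label-only rule with label $g$ is exactly $1/\Delta(g)$.*

*Proof.* Let $\pi$ be the score's policy and $\pi^*$ an optimal policy. If $\pi$ blocks everyone, it is optimal. Otherwise let $m$ be the largest yield of a type with $\pi<1$. Every type with $\pi>0$ has yield at least $m/\Delta$. Since $\pi$ spends the whole budget,

$$
E[(\pi^*-\pi)_+B]\le mE[(\pi^*-\pi)_+A]\le mE[(\pi-\pi^*)_+A]\le\Delta E[(\pi-\pi^*)_+B].
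$$

Adding $E[\min(\pi,\pi^*)B]$ proves the first claim.

If $\Delta(g)<\infty$, score each type by the infimum of the yields consistent with its label law. Its true yield lies between this score and $\Delta(g)$ times this score. The score is therefore $\Delta(g)$-accurate.

For the converse, take $P,P'$ with the same label law and $y(P)>y(P')$. Use $n$ equally likely types. Give type $j$ the law $P$, give all others $P'$, and set $\beta=E_P[A]/n$. The optimum blocks exactly type $j$, so the rule's retention is

$$
\pi(j)+(1-\pi(j))\,y(P')/y(P). \tag{2}
$$

The rule's input does not depend on $j$. If $j$ has position $i$ in the score order, at least $i$ types have block probability at least $\pi(j)$. The budget gives $\pi(j)\le c/i$, where $c=E_P[A]/\min(E_P[A],E_{P'}[A])$. Averaging over $j$ shows that some $j$ has expected block probability at most $c(1+\ln n)/n$. Let $n\to\infty$ and optimize over $P,P'$. ∎

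## 3 Equal Outcome Ranges

We set up notation for a general box $D=[1,K]\times[1,L]$ with $1<K\le L$. Every nondegenerate compact box of positive outcomes has this form after rescaling and possibly exchanging the coordinates. Neither operation changes the least distortion. Name the corners

$$
O=(1,1),\qquad T=(K,L),\qquad H=(1,L),\qquad Z=(K,1).
$$

The yield is highest at $H$ and lowest at $Z$. The left, bottom, right, and top edges are $OH$, $OZ$, $ZT$, and $HT$.

**Ties forced by continuity.** For a pair $e=(z,z')$, put $F(e)=y(z)/y(z')$. We add and scale pairs coordinatewise. Scaling does not change $F$. Write $(a,b)\succeq(a',b')$ when $a\le a'$ and $b\ge b'$.

Call $(z,z')$ *covered* if there are $w\succeq z$ and $w'\preceq z'$ in $D$ with $g(w)=g(w')$. Every pair $(z,z)$ is covered. Mixing tied pairs produces two laws with the same label law, and $y$ is monotone in $\succeq$. Hence

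$$
F(e)\le\Delta(g)\quad\text{for every positive combination }e\text{ of covered pairs.} \tag{3}
$$

**Lemma 2 (Boundary ties).** *Let $g$ be continuous. For some $z$ on the right or top edge, both $(O,z)$ and $(z,O)$ are covered. For some $w$ on the left or bottom edge, both $(T,w)$ and $(w,T)$ are covered.*

*Proof.* Split the boundary into three arcs: the left edge, the bottom edge, and the other two edges together. Their images under $g$ are intervals that meet pairwise, so the images have a common point. Thus $g(z_1)=g(z_2)=g(z)$ for some $z_1$ on the left edge, $z_2$ on the bottom edge, and $z$ on the third arc. The first claim follows from $z_1\succeq O\succeq z_2$.

For the second claim, use the top edge, the right edge, and the remaining arc. ∎

**Theorem 3 (Net harm is minimax optimal).** *Let $D=[1,K]^2$ and $\kappa=(K+1)^2/(4K)$. Every continuous label has $\Delta(g)\ge\kappa$, and $\Delta_{\rm m}(B-A)=\kappa$. The best guarantee over all continuous labels and label-only rules is therefore $4K/(K+1)^2$.*

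*Proof.* Take $z$ from Lemma 2. If $z$ is on the right edge, then $T\succeq z$, so $(O,T)$ is covered. By (3),

$$
\Delta(g)\ge F\big((O,T)+(H,H)\big)=\frac{(K+1)/2}{2K/(K+1)}=\kappa .
$$

If $z$ is on the top edge, then $z\succeq T$, so $(T,O)$ is covered. In this case use $F((T,O)+(Z,Z))=\kappa$.

We prove the upper bound for any $L\ge K$. Let $P,P'$ have means $(a,b),(a',b')$ with $b-a\le d=b'-a'$.

- If $d\ge0$, then $b/a\le1+d$. Hence $y(P)/y(P')\le a'(1-(a'-1)/b')$. Put $\tau=a'-1$ and use $b'\le L$.
- If $d<0$, then $b/a\le1+d/K$ and $a'/b'\le1-d$. Put $\tau=-d$ and use $K\le L$.

Both cases give

$$
\Delta_{\rm m}(B-A)\le\max_{0\le\tau\le K-1}(1+\tau)(1-\tau/L). \tag{4}
$$

For $L=K$, the maximum is $\kappa$, at $\tau=(K-1)/2$. ∎

The best guarantee is $3/4$ for $K=3$, about $33\%$ for $K=10$, and below $4\%$ for $K=100$. Population W-BCE retains all capture in each case.

**Labels chosen in hindsight.** Against mean rules, a single population works for all labels. It has the structure of the Allais paradox [1].

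**Proposition 4 (One population for every mean rule).** *For each $K>1$ and $\eta>0$, there are a four-type population on $[1,K]^2$ and two budgets with the following property. For every label, continuous or not, the mean rule has retention at most $1/\kappa+\eta$ at one of these budgets.*

*Proof.* Let $P_1,\dots,P_4$ be uniform on $\{O,H\}$, $\{T,H\}$, $\{T,Z\}$, and $\{O,Z\}$. Their yields decrease in this order, and

$$
y(P_1)/y(P_2)=y(P_3)/y(P_4)=\kappa.
$$

Give the types masses proportional to $\varepsilon^3,\varepsilon^2,\varepsilon,1$. The budgets are the total values of type 1 and of type 3.

If $g(T)\ge g(O)$, type 2 scores at least as high as type 1. At the first budget, type 1 is blocked with probability $\mathcal O(\varepsilon)$. All other spending has yield at most $y(P_2)$.

If $g(T)<g(O)$, type 4 scores above type 3. At the second budget, type 3 is blocked with probability $\mathcal O(\varepsilon)$. Types 1 and 2 can absorb only an $\mathcal O(\varepsilon)$ share of that budget, and the rest goes to type 4.

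In either case retention is at most $1/\kappa+\mathcal O(\varepsilon)$, with a constant that depends only on $K$. ∎

## 4 Unequal Outcome Ranges

Let $\Delta^*$ be the infimum of $\Delta(g)$ over continuous labels on $[1,K]\times[1,L]$. By Lemma 1, $1/\Delta^*$ is the supremum of the guarantees available from these labels.

**Theorem 5 (Exact distortion of a box).** *For $1<K\le L$, $\Delta^*$ is the least $\Delta\ge1$ for which some $u,v\in[1,L]$ satisfy the following inequalities with all radicands nonnegative:*

$$
\begin{aligned}
\sqrt{\Delta u-K}+\sqrt{(\Delta-1)L}&\ge\sqrt{(K-1)(L-1)},\\
\sqrt{\Delta K-u}+\sqrt{(\Delta-1)K}&\ge\sqrt{(K-1)(u-1)},\\
\sqrt{\Delta Kv-L}+\sqrt{(\Delta-1)K}&\ge\sqrt{(K-1)(L-1)},\\
\sqrt{\Delta L-Kv}+\sqrt{(\Delta-1)L}&\ge\sqrt{(K-1)(L-v)},\\
K\sqrt{\Delta u-K}+\sqrt{\Delta Kv-L}&\ge\sqrt{(K^2-1)(L-K)}.
\end{aligned} \tag{5}
$$

*Proof sketch.* Lemma 2 reduces the problem to linking $O$ with a point $U=(K,u)$ and $T$ with a point $V=(1,v)$. Five families of mixtures then force the five inequalities. Conversely, the label below has $OU$ and $VT$ as level sets, and no mixture is worse for it than those five. The complete proof is in Appendix A. ∎

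**A matching label and classifier.** For $u,v\in(1,L)$, let $b=\ell_0(a)$ and $b=\ell_1(a)$ be the lines $OU$ and $VT$. Then $\ell_0<\ell_1$ on $[1,K]$. Define the continuous label

$$
g_{u,v}(a,b)=
\begin{cases}
(b-\ell_0(a))/(u-1), & b\le\ell_0(a),\\
(b-\ell_0(a))/(\ell_1(a)-\ell_0(a)), & \ell_0(a)\le b\le\ell_1(a),\\
1+(b-\ell_1(a))/(L-v), & b\ge\ell_1(a).
\end{cases} \tag{6}
$$

It takes values in $[-1,2]$. Split each label between its neighboring integers by linear interpolation, and fit four-class cross-entropy to these soft labels. Let $\omega_i(x)$ be the population-optimal probability of class $i$. Score $x$ by the least yield in the parallelogram

$$
S(x)=\omega_{-1}Z+\omega_0[O,U]+\omega_1[V,T]+\omega_2H. \tag{7}
$$

Appendix A shows that this score is $\Delta$-accurate whenever (5) holds.

For example, take $K=10$ and $L=40$. The choice $(\Delta,u,v)=(4.3,14.6,16)$ satisfies (5). Every net-harm score $b-\lambda a$ has $\Delta_{\rm m}>5.5$. For $\lambda\le2$, it ranks $(10.5,40)$ at least as high as $(1,21)$. For $\lambda\ge2$, it ranks $(5.25,1)$ at least as high as $(10,10.5)$.

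A strict gap holds for all mean rules on every box with unequal ranges.

**Theorem 6 (Conditional means fall short).** *For $1<K\le L$, the infimum of $\Delta_{\rm m}(g)$ over all labels equals $\Delta^*$ if $K=L$ and exceeds $\Delta^*$ if $K<L$.*

*Proof sketch.* An optimal mean rule would make one of the five mixtures tight. Equality of mean labels allows more perturbations than equality of label laws. When $K<L$, one of these perturbations increases the yield ratio. The complete proof is in Appendix B. ∎

**Zero outcomes.** Many accounts realize no loss. Allowing such outcomes makes the limit more severe.

**Proposition 7 (Regions that meet an axis).** *For $K>1$, the least $\Delta(g)$ over continuous labels is:*

1. *$K$ on $[1,K]\times[0,1]$, attained by the mean rule for $B$;*
2. *$K^2$ on $\{a,b\ge0:1\le a+b\le K\}$, attained by the mean rule for $B/(A+B)$;*
3. *infinite on $[0,1]^2$.*

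*Proof.* In the first two regions, suppose $\Delta(g)<\infty$. No point with $b=0$ can share a label with a point with $b>0$. Otherwise, mixing both with a vanishing mass at an interior point would give unbounded yield ratios.

The image of $D\cap\{b>0\}$ is an interval. The image of the edge $b=0$ is connected, misses this interval, and lies in its closure. So $g$ is constant on that edge.

In the first region, mix each of $(1,0)$ and $(K,0)$ with a vanishing mass at one interior point. The yield ratio tends to $K$. The bound $\Delta_{\rm m}(B)\le K$ follows from $1\le E[A]\le K$.

In the second region, symmetry makes $g$ constant on the edge $a=0$ too. The uniform laws on $\{(1,0),(0,K)\}$ and $\{(K,0),(0,1)\}$ have the same label law and yield ratio $K^2$. For the upper bound, put $m=E[B/(A+B)]$. Then $m\le E[B]\le Km$ and $1-m\le E[A]\le K(1-m)$. The yield is thus within a factor $K$ of $m/(1-m)$.

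The third region contains a scaled copy of every square in Theorem 3. ∎

In the first region, no continuous label has a better guarantee than ignoring value. In the second, removing the weight from W-BCE costs a factor $K^2$, and no other continuous label or loss reduces that cost.

## 5 Objections from a Label-Only Criterion

In [12], a block is an objection when an accepted criterion passes the account at the same budget. Let $\pi_0$ be an optimal baseline with capture $C_0$. Let $\pi_c$ be the policy of one deterministic label-only rule. We include its independent coin at the cut among the covariates, so $q=1-\pi_c$ is binary.

The objection mass of a policy is $E[q\pi W]$, where the unit $W$ is $1$, $A$, or $B$. The common contraction rule of [12] is

$$
\pi_{s,h}=sq\pi_0+(1-q)\big[\pi_0+(1-\pi_0)h\big],\qquad s,h\in[0,1].
$$

It multiplies objection mass by $s$ in every subgroup and unit. At a capture floor $\rho C_0$, the population-independent guarantee in [12] is removal of a $1-\rho$ share of objections.

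**Theorem 8 (Worst-case objection frontier).**

1. *If the criterion's score is $\Delta$-accurate, then $\pi_{s,1-s}$ meets the budget and captures at least $(s+(1-s)/\Delta)C_0$.*
2. *Suppose the criterion uses label $g$ and $1<\Delta<\Delta(g)$. Then some population and budget have positive baseline objection mass and the following property for all $s\in[0,1]$. Every budget-feasible policy whose objection mass in some unit is at most $s$ times the baseline's captures at most $(s+(1-s)/\Delta)C_0$.*

*Proof.* Checking $q=0$ and $q=1$ gives $\pi_{s,1-s}=s\pi_0+(1-s)\pi_c$. Lemma 1 proves the first claim.

For the second, use the population behind (2). Put $\varepsilon=E[\pi_c\mid X=j]$ and $\theta=y(P')/y(P)$. Choose $P,P',n,j$ so that $\varepsilon+(1-\varepsilon)\theta\le1/\Delta$.

The baseline blocks only type $j$, and a share $1-\varepsilon>0$ of that type is contested. A policy meeting the objection bound blocks a share $f\le\varepsilon+s(1-\varepsilon)$ of type $j$. Its retention is at most

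$$
f+(1-f)\theta\le s+(1-s)\big(\varepsilon+(1-\varepsilon)\theta\big)\le s+(1-s)/\Delta. \qquad∎
$$

**Removal at a capture floor.** On $[1,K]^2$, with $E[B-A\mid X]$ as the only criterion, common contraction can always remove the share

$$
\min\Big\{1,\ (1-\rho)\Big(\frac{K+1}{K-1}\Big)^2\Big\}.
$$

No policy guarantees more, for this or any other deterministic criterion based on a continuous label. At $\rho=.95$, the share is $45\%$ for $K=2$ and $20\%$ for $K=3$.

**Two criteria.** Accepting harm $E[B\mid X]$ as well removes this gain for every $K>1$. Take deterministic types $(1,1)$ and $(K,1+\varepsilon)$ with $0<\varepsilon<K-1$, each of total value $\beta$. Net harm blocks only the first, and harm blocks only the second. Every account is contested, so capture equals loss-unit objection mass. The guarantee $1-\rho$ of [12] is therefore tight for this pair of criteria.

## 6 Related Work, Limitations, and Conclusion

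**Related work.** The closest result is the qualitative label-only limitation of Tavory et al. [12]. We use their model, objections, and contraction rule. Their counterexample already uses two mixtures that one label cannot distinguish. We find the worst such mixtures for the best continuous label.

Lukasik et al. [9] characterize Bayes-optimal scorers for aggregated binary labels under AUC. Carmel et al. [2] show that stochastic label aggregation reaches trade-offs that deterministic aggregation can miss. Neither addresses capture under a value budget. Elicitation complexity [7] counts the numbers a predictor must report, whereas our restriction concerns the numbers recorded per observation.

A ratio of expectations is a weighted utility in the sense of Chew [4], so a mean rule approximates weighted utility by expected utility. Chambers and Echenique [3] give general upper bounds for expected-utility approximation under relaxed axioms.

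Lemma 2 adapts a standard three-point intermediate value argument, used by Landweber et al. [8] to find large fibers of continuous maps. Lemma 1 follows the reasoning of partial identification [10], and the term distortion comes from voting [11]. The number $\kappa$ is the constant in Kantorovich's inequality [6].

**Scope of the labels.** The lower bounds for general rules assume one fixed, deterministic, continuous function of the outcomes. They also cover grades obtained by thresholding such a function. Other encodings can escape the bounds by recording both outcomes. The cell index in an $m\times m$ geometric grid has distortion at most $(KL)^{1/m}$. A random label equal to $A$ or $-B$ with equal probability reveals both means.

**Scope of the outcomes.** Our regions let an account realize value and loss together. If $AB=0$ always, then $B-A$ determines both outcomes and the lower bounds for general rules do not apply. Most benchmarks in [12] are reported to have this disjoint form. We do not determine the exact distortion of general convex regions.

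**Scope of the guarantees.** The attainability results concern population-optimal scores and exact thresholds. The lower bounds hold at every sample size. They are worst-case bounds and do not predict performance on a given dataset.

**Conclusion.** On a box of positive outcomes, the capture lost by using one continuous label can be computed exactly. With equal ranges, no training loss has a better guarantee than regression on net harm. With unequal ranges, a richer loss improves on every conditional mean but still cannot match the label and weight of W-BCE.

## Ethical Considerations

This work uses no personal data. Its optimality claims concern loss capture. They do not show that net harm, or any other criterion, is an appropriate standard for contesting a block.

## References

[1] M. Allais. 1953. Le comportement de l'homme rationnel devant le risque. *Econometrica* 21.

[2] D. Carmel, E. Haramaty, A. Lazerson, and L. Lewin-Eytan. 2020. Multi-objective ranking optimization for product search using stochastic label aggregation. *The Web Conference*.

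[3] C. P. Chambers and F. Echenique. 2025. Decision theory and the "almost implies near" phenomenon. arXiv:2502.07126.

[4] S. H. Chew. 1983. A generalization of the quasilinear mean with applications to the measurement of income inequality and decision theory resolving the Allais paradox. *Econometrica* 51.

[5] G. B. Dantzig. 1957. Discrete-variable extremum problems. *Operations Research* 5.

[6] L. V. Kantorovich. 1948. Functional analysis and applied mathematics. *Uspekhi Matematicheskikh Nauk* 3.

[7] N. Lambert, D. Pennock, and Y. Shoham. 2008. Eliciting properties of probability distributions. *ACM EC*.

[8] P. S. Landweber, E. A. Lazar, and N. Patel. 2016. On fiber diameters of continuous maps. *American Mathematical Monthly* 123. arXiv:1503.07597.

[9] M. Lukasik et al. 2025. Bipartite ranking from multiple labels: On loss versus label aggregation. *ICML*. arXiv:2504.11284.

[10] C. F. Manski. 1990. Nonparametric bounds on treatment effects. *American Economic Review* 80.

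[11] A. D. Procaccia and J. S. Rosenschein. 2006. The distortion of cardinal preferences in voting. *Cooperative Information Agents*.

[12] A. Tavory, Y. Sheena, S. Bar, and Y. Zagdansky. 2026. Yielding fairness: Coupled learning and fairness for value-weighted ranking. arXiv:2611.01647.

[13] K. Uematsu and Y. Lee. 2015. Statistical optimality in multipartite ranking and ordinal regression. *IEEE TPAMI* 37.

## A Distortion of a Box

We prove Theorem 5. For $u,v\in[1,L]$, write $U=(K,u)$ and $V=(1,v)$.

**Six mixture families.** For a pair $((a,b),(a',b'))$, the bound $F\le\Delta$ means $\Delta ab'-a'b\ge0$. On each family below, with $t\ge0$, direct expansion gives

$$
\Delta ab'-a'b=(1+t)(p+tr)-tN.
$$

| $i$ | Family | $p$ | $r$ | $N$ |
|---|---|---|---|---|
| 1 | $(O,U)+t(H,H)$ | $\Delta u-K$ | $(\Delta-1)L$ | $(K-1)(L-1)$ |
| 2 | $(U,O)+t(Z,Z)$ | $\Delta K-u$ | $(\Delta-1)K$ | $(K-1)(u-1)$ |
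| 3 | $(T,V)+t(Z,Z)$ | $\Delta Kv-L$ | $(\Delta-1)K$ | $(K-1)(L-1)$ |
| 4 | $(V,T)+t(H,H)$ | $\Delta L-Kv$ | $(\Delta-1)L$ | $(K-1)(L-v)$ |
| 5 | $(O,U)+\frac tK(T,V)$ | $\Delta u-K$ | $(\Delta Kv-L)/K^2$ | $(L-K)(1-K^{-2})$ |
| 6 | $(U,O)+\frac tK(V,T)$ | $\Delta K-u$ | $(\Delta L-Kv)/K^2$ | $-\Delta(L-K)(1-K^{-2})$ |

The quadratic is nonnegative for all $t\ge0$ exactly when $p,r\ge0$ and $(\sqrt p+\sqrt r)^2\ge N$.

Let $M_i$ be the maximum of $F$ on the closed segment joining the two pairs in row $i$. Put $\Psi(u,v)=\max(M_1,\dots,M_5)$. This function is continuous, and (5) is equivalent to $\Psi(u,v)\le\Delta$. Row 6 has $N\le0$, so $M_6\le\max(M_2,M_4)$. It remains to show that $\Delta^*=\min\Psi$.

**The diagonal case.** At $(u,v)=(L,1)$, we have $U=T$ and $V=O$. On family 1,

$$
F=\frac{(1+tL)(K+t)}{L(1+t)^2}.
$$

On family 3, replacing $t$ by $1/t$ gives $L/K$ times this expression. All yields on the segment $OT$ lie in $[1,L/K]$. Therefore, at $(L,1)$,

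$$
\Psi=M_2=M_3,\qquad M_1=M_4=\tfrac KL M_3,\qquad M_5=F(T,O). \tag{8}
$$

**Lower bound.** Let $g$ be continuous, and take $z,w$ from Lemma 2. If $z$ is on the top edge or $w$ is on the bottom edge, then $(T,O)$ is covered. Equations (3) and (8) give $\Delta(g)\ge\Psi(L,1)$.

Otherwise $z=U$ and $w=V$ for some $u,v\in[1,L]$. Every family in the table then combines covered pairs, so $\Delta(g)\ge\Psi(u,v)$.

**Upper bound.** Fix $u,v\in(1,L)$ and use the label (6). Put

$$
S_{-1}=\{Z\},\quad S_0=[O,U],\quad S_1=[V,T],\quad S_2=\{H\}.
$$

An outcome with label $i+\theta$, where $i\in\{-1,0,1\}$ and $0\le\theta\le1$, lies in $(1-\theta)S_i+\theta S_{i+1}$. On the two outer triangles, this holds because the label is affine. Between them, it follows by interpolating vertically.

Each $\omega_i(x)$ is the conditional mean of the interpolation weight of class $i$. By convexity of the sets $S_i$, the mean outcome of type $x$ lies in $S(x)$. This set depends only on the label law. It thus suffices to show $F\le\Psi$ on $S(x)\times S(x)$.

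Every such pair is a convex combination of the four *links* $(O,U),(U,O),(V,T),(T,V)$ and the diagonal pairs $(c,c)$ with $c\in\{O,U,V,T,Z,H\}$.

The maximum of $F$ over these combinations needs at most two generators. To see this, let $y'$ be the yield of the second entry at a maximizer. Maximize $b$ over nonnegative combinations of the generators, subject to $a=1$ and $b'=y'a'$. This feasible, bounded linear program has two equality constraints, so it has an optimum with at most two nonzero weights. On its feasible set, $F=b/y'$.

We check every choice of two generators.

1. *Two diagonal pairs.* Here $F=1$.
2. *A link and $(c,c)$, for any $c\in D$.* For the link $(O,U)$ or $(V,T)$, a convex combination has the form $(m,m+d)$. The vector $d$ is nonnegative and does not depend on $c$. Then $F=(1+d_a/m_a)/(1+d_b/m_b)$, which is largest at $c=H$. For a reversed link, $F$ is the reciprocal and is largest at $c=Z$. These are families 1 to 4.
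3. *A link and its reverse.* The combination is a mixture of one of the two links and the diagonal pair at their midpoint. Case 2 applies.
4. *$(O,U)$ with $(V,T)$, or $(U,O)$ with $(T,V)$.* Both value coordinates are constant along the segment. So $F$ is linear-fractional and is largest at an endpoint.
5. *The remaining two choices of links.* These are families 5 and 6.

Hence $\Delta(g_{u,v})\le\Psi(u,v)$, and the score defined by (7) is $\Psi(u,v)$-accurate. By continuity, the infimum of $\Psi$ on $(1,L)^2$ equals its minimum on $[1,L]^2$. ∎

## B Conditional Means on Unequal Ranges

We prove Theorem 6. Any label can be replaced by the bilinear interpolant of its corner values without increasing $\Delta_{\rm m}$. Indeed, round the two coordinates of an outcome to their endpoints, independently and without bias. This preserves the outcome means, and the interpolant is the expected label after rounding. The interpolant is continuous, so Theorem 3 settles $K=L$.

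Now let $K<L$. Theorem 3 on the subsquare $[1,K]^2$ gives $\Delta^*>1$. Since $(1+\tau)(1-\tau/L)=1+\tau(1-1/L)-\tau^2/L$, bound (4) gives

$$
1<\Delta^*<1+\frac{(K-1)(L-1)}{L}<K. \tag{9}
$$

Suppose for contradiction that $\inf_g\Delta_{\rm m}(g)\le\Delta^*$.

**An optimal label exists.** Comparing adjacent corners shows that $\Delta_{\rm m}(g)<K$ forces

$$
g(Z)<g(O)<g(H),\qquad g(Z)<g(T)<g(H). \tag{10}
$$

Normalize a minimizing sequence of bilinear labels by $g(Z)=0$ and $g(H)=1$. A subsequence converges uniformly to a bilinear label $g$.

If $E_P[g]\le E_{P'}[g]$, mix a small mass at $Z$ into $P$ and the same mass at $H$ into $P'$. The inequality becomes strict, so it eventually holds along the subsequence. Letting the added mass vanish gives $y(P)/y(P')\le\Delta^*$. Thus $\Delta_{\rm m}(g)\le\Delta^*$, and $g$ satisfies (10).

**Endpoints are not tight.** We claim that $M_1\le\Delta^*$ implies $F(O,U)<\Delta^*$, and that $M_3\le\Delta^*$ implies $F(T,V)<\Delta^*$. Otherwise $t=0$ maximizes $F$ on the corresponding family, and the derivative of $\log F$ there is nonpositive.

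For family 1, this reads $L+1/K-1-L/u\le0$. It gives

$$
F(O,U)=K/u\ge1+(K-1)(L-1)/L.
$$

For family 3, it reads $1/L+K-1-1/v\le0$. It gives

$$
F(T,V)=L/(Kv)\ge1+(K-1)(L-1)/K.
$$

Both contradict (9).

**An interior mixture is tight.** Away from the diagonal endpoint, where $F=1<\Delta^*$, the function $F$ is strictly increasing in $u$ on family 2. It is strictly decreasing in $v$ on family 3 and strictly increasing in $v$ on family 4.

Suppose $g(T)\le g(O)$. Then $M_3\le\Delta^*$ at $(u,v)=(L,1)$. By (8) and the endpoint claim, $M_1,M_4,M_5<\Delta^*$ there. Slightly lowering $u$ and raising $v$ makes all five maxima smaller than $\Delta^*$. This contradicts Theorem 5.

So $g(Z)<g(O)<g(T)<g(H)$. There are $u,v\in(1,L)$ with $g(U)=g(O)$ and $g(V)=g(T)$, and they satisfy $\Psi(u,v)\le\Delta^*$. If $M_1,M_3,M_5$ were all below $\Delta^*$, slightly lowering both $u$ and $v$ would again contradict Theorem 5. Therefore $F=\Delta^*$ at an interior point of segment 1, 3, or 5.

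Represent $U$ and $V$ by laws on the endpoints of their edges. This preserves mean labels, because $g$ is affine on each edge.

**Segments 1 and 3.** On segment 1, the first entry is interior to the edge $OH$, and the second is interior to the triangle $ZTH$. On segment 3, the same holds for the edge $ZT$ and the triangle $ZOH$.

Represent each point $(a',b')$ near the second entry by its law on the triangle's vertices. Its mean label is affine in $(a',b')$, and (10) makes the coefficient of $a'$ negative. Match it with the law on the edge's endpoints that has the same mean label.

Value is constant along that edge, so the matched yield is an increasing affine function of the mean label. It has the form $c_0+c_1a'+c_2b'$ with $c_1<0$. The yield ratio is

$$
f(a',b')=c_2a'+\frac{(c_0+c_1a')a'}{b'}.
$$

Since $\Delta_{\rm m}(g)\le\Delta^*$, the tight point is a local maximum of $f$. The condition $f_{b'}=0$ forces $c_0+c_1a'=0$. At such a point,

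$$
f_{b'b'}=0,\qquad f_{a'b'}=-c_1a'/b'^2\ne0.
$$

The Hessian is indefinite, a contradiction.

**Segment 5.** Both laws put positive mass on $O$ and on $T$. Add the same small mass, of either sign, to both laws at one of these corners, and renormalize. Their mean labels stay equal, so $\log F$ must be stationary. Writing $(a,b)$ and $(a',b')$ for the two means, we get

$$
\Big(\frac1b-\frac1{b'}\Big)-\Big(\frac1a-\frac1{a'}\Big)=0,\qquad
L\Big(\frac1b-\frac1{b'}\Big)-K\Big(\frac1a-\frac1{a'}\Big)=0.
$$

Since $K\ne L$, it follows that $a=a'$ and $b=b'$. Then $F=1<\Delta^*$, a contradiction. ∎
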